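\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb,bm}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Rr}{{\mathcal R}}
\newcommand{\Nn}{{\mathcal N}}
\newcommand{\Cc}{{\mathcal C}}
\newcommand{\Ff}{{\mathcal F}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\w}{{\bf w}}
\newcommand{\e}{{\bf e}}
\newcommand{\om}{{\bm \omega}}

\begin{document}

\title{\LARGE \bf Herdability of Unit-Weight Trees Is as Hard as Linear
Programming at Depth Three, Degree Three or Four Legs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we determine how far graph-theoretic characterizations of herdability can be pushed for undirected trees with a single leader and edge weights $\pm1$. Such a characterization is known for trees of depth at most two. We give a new one, checkable in linear time, for subdivided stars with at most three legs and the leader at the centre, and hence for all paths. We then show that herdability is as hard as linear programming, and P-complete, for subdivided stars with four legs, for trees of maximum degree three, and for trees of depth three. The separation also has an unconditional form. In the first group of classes, a herdable tree with $n$ nodes can reach a positive state whose entries differ by a factor of at most $2n$. Each class in the second group includes herdable trees for which this factor is $2^{\Omega(n^{1/3})}$ in every positive state reachable from the origin.
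\end{abstract}

\section{Introduction}

In many networked systems the aim of a control action is only to raise all the state variables above a threshold. A system
$$\dot\x(t)=A\x(t)+B{\bf u}(t)$$
for which this can be done from every initial condition is called {\em herdable} \cite{Ruf18,Ruf19}. Herdability can always be tested by a linear program involving the controllability matrix. Much of the literature seeks to replace this test with conditions that can be read on the signed graph of the network, and trees with one leader are the natural place to start.

Directed out-branchings are treated in \cite{Ruf18}. Sufficient conditions based on walks, with applications to undirected trees, are given in \cite{She19}, while those in \cite{She20} rely on graph partitions. De Pasquale and Valcher \cite{DPV21,DPV23} prove that an undirected tree is herdable if the edges between any two consecutive layers share a sign. They also characterize the herdable trees of depth at most two, by comparing the neighbors of the leader two at a time. More recent work \cite{PT25} asks a different question, namely whether some choice of the weight magnitudes makes a signed digraph herdable. To the best of our knowledge, the literature does not say whether a characterization of the kind found in \cite{DPV21} can exist at depth three, or even for subdivided stars.

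We answer both questions, using only the weights $\pm1$. For stars with at most three legs of arbitrary lengths, and the leader at the centre, herdability amounts to a cycle condition on an auxiliary digraph. On the other hand, every system of linear inequalities with integer data can be encoded in the edge signs of a star with four legs. It can also be encoded in a tree of maximum degree three with four leaves, and in a tree of depth three. So, the depth in \cite{DPV21} cannot be increased by one without solving linear programming.

Some of our tools have precedents elsewhere. Common divisors of path lengths govern the Laplacian controllability of paths and generalized stars \cite{PN12,DYX19}. The reductions are in the spirit of the universality theorems for transportation polytopes \cite{DLO06} and local marginal polytopes \cite{PW15}. Tables recording the signs of three-term sums are studied in \cite{CCI19}, where they are shown to force exponentially large numbers. Here we prove that a version of these tables with weak inequalities encodes arbitrary linear programs, and that a star with four legs realizes any such table.

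In detail, Section \ref{s2} sets up a dual description of herdability. Section \ref{s3} deals with three legs, Section \ref{s4} with four legs and with degree three, and Section \ref{s5} with depth three. Section \ref{s6} derives the lower bounds, and Section \ref{s7} draws some conclusions.
\medskip

{\bf Notation}. We write $[k,n]$ for $\{k,\dots,n\}$, $\Z_b$ for the integers modulo $b$, $\e_i$ for the $i$-th canonical vector and ${\bf 1}$ for the all-ones vector. The $i$-th entry of $\x$ is $[\x]_i$. The inequalities $\x\ge0$ and $\x\gg0$ mean that all entries are nonnegative and positive, respectively. The matrix $|A|$ is the entrywise absolute value of $A$, and ${\mathcal G}(A)$ is the signed graph with adjacency matrix $A$. The controllability matrix is $\Rr(A,B):=[B\ AB\ \dots\ A^{n-1}B]$.

Given $M\in\Z^{m\times d}$, we let $\kappa\ge2$ be the least power of two exceeding all $|[M]_{ij}|$, and we set $\langle M\rangle:=md\log_2\kappa$ and
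$${\mathcal K}(M):=\{\om\in{\mathbb R}^m:\ \om\ge0,\ M^\top\om=0\}.$$
We will use Gordan's theorem \cite{Schrijver}: a subspace includes a strictly positive vector if and only if its orthogonal complement includes no nonzero nonnegative vector. In particular, $M\w\gg0$ is solvable if and only if ${\mathcal K}(M)=\{0\}$.

\section{Obstructions to the herdability of pairs $(A,B)$ with ${\mathcal G}(A)$ a tree}\label{s2}

A pair $(A,B)$ is herdable if and only if ${\rm Im}(\Rr(A,B))$, the set of states reachable from the origin, includes a strictly positive vector \cite[Corollary 1]{Ruf19}. Throughout the paper we adopt the following
\smallskip

{\bf Assumption 1}: $A\in\{0,\pm1\}^{n\times n}$, $n\ge2$, is symmetric with zero diagonal, ${\mathcal G}(A)$ is a tree, and $B=\e_1$. We call such a pair a {\em unit tree}. Node $1$ is the leader and the other nodes are the followers. The set of nodes at distance $k$ from the leader is $\Ff_k$, and the {\em depth} is the largest $k$ with $\Ff_k\ne\emptyset$.
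\smallskip

Let $\sigma(v)$ be the product of the weights on the path from the leader to $v$, and let $S$ be the diagonal matrix with entries $\sigma(v)$. Every $\pm1$-valued function $\sigma$ with $\sigma(1)=1$ comes from exactly one choice of the edge signs, so we will specify unit trees through $\sigma$. Define
\begin{align*}
\Nn&:=\big({\rm Im}(\Rr(|A|,\e_1))\big)^\perp,\\
\Cc&:=\{\y\in\Nn:\ S\y\ge0\}.
\end{align*}
Note that $\Nn$ is the largest $|A|$-invariant subspace whose vectors vanish at the leader. We call $\Cc$ the {\em obstruction cone}. Part i) of the next lemma is the Gordan test of \cite[Proposition 2]{PT25}, written for trees.
\smallskip

\begin{lemma}\label{dual}
Consider a unit tree.
\begin{itemize}
\item[i)] ${\rm Im}(\Rr(A,B))=(S\Nn)^\perp$, and the tree is herdable if and only if $\Cc=\{0\}$.
\item[ii)] If $\sigma=1$ at all nodes at even distance from the leader, then every $\y\in\Cc$ vanishes at these nodes.
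\end{itemize}
\end{lemma}

\begin{proof}
Since $A=S|A|S$ and $S\e_1=\e_1$, we have $\Rr(A,B)=S\,\Rr(|A|,\e_1)$, and i) follows from Gordan's theorem. The vector $|A|^{2n}\e_1$ is positive at the nodes at even distance and zero elsewhere. Its orthogonality to $\y$ gives ii).
\end{proof}

\section{Herdability of pairs $(A,B)$ with ${\mathcal G}(A)$ a spider with at most three legs}\label{s3}

A {\em spider} is a unit tree made of paths, called {\em legs}, attached to the leader at one end. We denote the nodes of leg $i$ by $(i,j)$, $j\in[1,\ell_i-1]$, where $j$ is the distance from the node to which the leg is attached. The value $\ell_i=1$ stands for a missing leg.

Given $\y\in{\mathbb R}^n$, its {\em leg function} $f_i:\Z\to{\mathbb R}$ is the unique odd, $2\ell_i$-periodic function with $f_i(j)=[\y]_{(i,j)}$ for $j\in[1,\ell_i-1]$. In particular, $f_i(0)=f_i(\ell_i)=0$.
\smallskip

\begin{lemma}\label{periodic}
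In a spider with any number of legs, $\y\in\Nn$ if and only if $[\y]_1=0$ and $\sum_if_i$ is identically zero.
\end{lemma}

\begin{proof}
If $[\y]_1=0$, then $|A|\y$ has leg functions $j\mapsto f_i(j-1)+f_i(j+1)$, and its first entry is $\sum_if_i(1)$. So, the vectors in the statement form an invariant subspace and vanish at the leader. Hence they belong to $\Nn$.

Conversely, for $\y\in\Nn$ set $F_\y:=\sum_if_i$. Then $F_\y(0)=0$, $F_\y(1)=[\,|A|\y]_1=0$, and
\begin{equation}\label{rec}
F_\y(j+1)=F_{|A|\y}(j)-F_\y(j-1).
\end{equation}
Induction on $j$, carried out for all $\y\in\Nn$ at once, gives $F_\y=0$.
\end{proof}
\smallskip

\begin{example}
Take two legs, with $\ell_1=2$ and $\ell_2=2k$, so that $n=2k+1$. By Lemma \ref{periodic}, $\Nn$ is a line, and herdability fails if and only if $\sigma(2,2j-1)=(-1)^j\sigma(1,1)$ for all $j\in[1,k]$. Even on a path, therefore, the only obstruction may involve more than half of the nodes.
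\end{example}
\smallskip

Consider now three legs, some possibly missing, with indices read modulo $3$, and set $d_i:=\gcd(\ell_{i+1},\ell_{i+2})$. The auxiliary digraph ${\mathcal D}$ has vertices $\langle i,j\rangle$, $i\in[1,3]$, $j\in\Z_{2d_i}$. A follower $(i,j)$ with $\sigma(i,j)=1$ contributes the two arcs
$$\langle i+2,j\rangle\to\langle i+1,j\rangle,\quad
\langle i+1,-j\rangle\to\langle i+2,-j\rangle,$$
and a follower with $\sigma(i,j)=-1$ contributes the two reversed arcs. Parallel arcs are kept. Arcs come in mirror pairs, as in the implication graphs used for 2-satisfiability \cite{APT79}.
\smallskip

\begin{proposition}\label{three}
A spider with at most three legs is herdable if and only if every arc of ${\mathcal D}$ lies on a directed cycle. When so, ${\rm Im}(\Rr(A,B))$ includes a vector with all entries in $[2,4(n-1)]$.
\end{proposition}

\begin{proof}
We first claim that leg functions satisfy $f_1+f_2+f_3=0$ if and only if
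\begin{equation}\label{pot}
f_i=\varphi_{i+1}-\varphi_{i+2},\qquad i\in[1,3],
\end{equation}
for some odd, $2d_i$-periodic functions $\varphi_i$. Sufficiency is clear. For necessity, let $E_i$ be the operator that averages a $2\ell_1\ell_2\ell_3$-periodic function over its translates by multiples of $2\ell_i$. The $E_i$ are commuting projections, they preserve oddness, and $E_i$ fixes exactly the $2\ell_i$-periodic functions. Set
\begin{gather*}
\varphi_1:=-E_3f_2,\qquad \varphi_2:=E_3f_1,\\
\varphi_3:=(I-E_3)f_2=-(I-E_3)f_1 .
\end{gather*}
Then \eqref{pot} holds. Each $\varphi_i$ is fixed by $E_{i+1}$ and $E_{i+2}$, and hence is $2d_i$-periodic. This proves the claim.

Regard $\varphi$ as the function $\langle i,j\rangle\mapsto\varphi_i(j)$ on the vertices of ${\mathcal D}$. By \eqref{pot}, its increment along either arc of a follower $v$ is $\sigma(v)[\y]_v$.

Suppose that every arc lies on a cycle, and choose one simple cycle through each of the $2(n-1)$ arcs. For each follower $v$, let $[\x]_v$ be the total number of times these cycles use the two arcs of $v$, and set $[\x]_1:=2$. All entries of $\x$ lie in $[2,4(n-1)]$. Increments along a cycle add up to zero, so $\x^\top S\y=0$ for all $\y\in\Nn$. By Lemma \ref{dual}, $\x\in{\rm Im}(\Rr(A,B))$.

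Suppose instead that some arc lies on no cycle, and let $\psi$ be the indicator of the vertices reachable from its head. Then $\psi$ does not decrease along any arc, and it increases along this one. Set $\varphi_i(j):=\psi\langle i,j\rangle-\psi\langle i,-j\rangle$, and define $\y\in\Nn$ by \eqref{pot}. For each follower $v$, the number $\sigma(v)[\y]_v$ is the sum of the increments of $\psi$ along the two arcs of $v$. Thus $\y$ is a nonzero vector of $\Cc$.
\end{proof}
\smallskip

As ${\mathcal D}$ has $O(n)$ vertices and arcs, the condition can be checked in linear time by computing strongly connected components. It covers all paths, wherever the leader is placed.

\section{Herdability of pairs $(A,B)$ with ${\mathcal G}(A)$ a tree with four leaves}\label{s4}

We treat spiders with four legs together with a variant of maximum degree three. An {\em H-tree} is a unit tree with legs $1$ and $2$ attached to the leader, and legs $3$ and $4$ attached to a node $o$. The node $o$ is joined to the leader by a path with $\ell_0$ edges, called the {\em bridge}. Leg functions are defined as before.
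\smallskip

\begin{lemma}\label{bridge}
Consider an H-tree in which $2\ell_1$ and $2\ell_2$ divide $\ell_0$. Given $\y$, let $f_0(j)$, $j\in[0,\ell_0]$, be its entry at the bridge node at distance $j$ from the leader. Then $\y\in\Nn$ if and only if $f_0=-f_1-f_2$ on $[0,\ell_0]$ and $f_1+f_2+f_3+f_4=0$.
\end{lemma}

\begin{proof}
A vector satisfying the first condition vanishes at the leader and at $o$. It also has $f_0(\ell_0-1)=f_1(1)+f_2(1)$, and hence
\begin{equation}\label{flux}
[\,|A|\y]_1=0,\qquad [\,|A|\y]_o=\textstyle\sum_{i=1}^4f_i(1).
\end{equation}
As in Lemma \ref{periodic}, it follows that the two conditions define an invariant subspace, which is contained in $\Nn$.

Conversely, for $\y\in\Nn$ the function $F_\y:=f_0+f_1+f_2$ vanishes at $0$ and $1$, and satisfies \eqref{rec} for $j\in[1,\ell_0-1]$. So, the first condition holds on all of $\Nn$. In particular, all vectors of $\Nn$ vanish at $o$. By \eqref{flux}, the function $\sum_{i=1}^4f_i$ then vanishes at $0$ and $1$. It satisfies \eqref{rec} as well, and therefore it is zero.
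\end{proof}
\smallskip

\begin{definition}
A {\em sign table} is a finite set ${\mathcal T}$ with a distinguished element $0$, together with a map $\chi:{\mathcal T}^3\to\{1,0,-1\}$ such that $\chi(a,0,a)=\chi(0,a,a)=0$ for all $a$. Its cone ${\mathcal K}(\chi)$ is the set of nonnegative $\xi\in{\mathbb R}^{\mathcal T}$ with $\xi_0=0$ such that each $\xi_a+\xi_b-\xi_c$ is nonnegative, zero or nonpositive, according to whether $\chi(a,b,c)$ is $1$, $0$ or $-1$.
\end{definition}
\smallskip

\begin{lemma}\label{table}
For every sign table with $|{\mathcal T}|=N$ there are a spider with four legs and an H-tree, both with $O(N^3)$ nodes, whose obstruction cones are linearly isomorphic to ${\mathcal K}(\chi)$.
\end{lemma}

\begin{proof}
The odd numbers $p_1:=2N+1$, $p_2:=2N+3$ and $p_3:=2N+5$ are pairwise coprime. Set $p_4:=p_1p_2p_3$, and identify $\Z_{p_4}$ with $\Z_{p_1}\times\Z_{p_2}\times\Z_{p_3}$. Consider the spider with $\ell_i:=2p_i$, and let $\sigma=1$ at even distance from the leader. By Lemma \ref{dual}, the leg functions of any $\y\in\Cc$ vanish at the even integers.

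For odd $j$, let $\epsilon_j=\pm1$ be such that $\epsilon_jj\equiv1\pmod4$. As $j$ ranges over the odd numbers in $[1,2p_i-1]$, the number $\epsilon_jj$ ranges over the integers congruent to $1$ modulo $4$ between $-2p_i$ and $2p_i$. These form a complete residue system modulo $p_i$. So, the formula
$$f_i(j)=\epsilon_j\,g_i(\epsilon_jj),\qquad j\ \text{odd},$$
gives a bijection between the leg functions vanishing at the even integers and all functions $g_i:\Z_{p_i}\to{\mathbb R}$. Write $\alpha:=g_1$, $\beta:=g_2$ and $\gamma:=-g_3$. The condition $\sum_if_i=0$ becomes
\begin{equation}\label{sum}
-g_4(h_1,h_2,h_3)=\alpha(h_1)+\beta(h_2)-\gamma(h_3)
\end{equation}
for all $h_i\in\Z_{p_i}$. By choosing $\sigma$ at the nodes at odd distance, we can prescribe a weak sign for each value of each $g_i$, independently.

For $i\in[1,3]$, label the elements of $\Z_{p_i}$ with pairs $(a,\eta)\in{\mathcal T}\times\{\pm1\}$, using every pair at least once. We prescribe the following signs.
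\begin{itemize}
\item[a)] The functions $\alpha,\beta,\gamma$ are nonpositive at the elements labeled $(0,-1)$, and nonnegative elsewhere.
\item[b)] If $h_1,h_2,h_3$ have labels $(a,\eta),(b,\eta'),(c,\eta'')$, then \eqref{sum} has weak sign $\chi(a,b,c)$ when $\chi(a,b,c)\ne0$, and $\eta\eta'$ otherwise.
\end{itemize}

Assume a) and b), and let $\chi(a,b,c)=0$. Given $h_1,h_2,h_3$ as in b), choose $h_1'$ labeled $(a,-\eta)$ and $h_2'$ labeled $(b,-\eta')$. By \eqref{sum},
\begin{multline*}
g_4(h_1,h_2,h_3)+g_4(h_1',h_2',h_3)\\=g_4(h_1',h_2,h_3)+g_4(h_1,h_2',h_3).
\end{multline*}
The two terms on the left have one weak sign and those on the right have the opposite one, so all four are zero.

We apply this to the triples $(a,0,a)$ and $(0,a,a)$. It shows that $\alpha,\beta,\gamma$ depend only on the first component of the label. By a), they vanish when this component is $0$. The same triples then show that they all equal one function $\xi$ on ${\mathcal T}$, and $\xi\in{\mathcal K}(\chi)$. Conversely, every $\xi\in{\mathcal K}(\chi)$ defines functions satisfying a) and b). By Lemma \ref{periodic}, this is the required isomorphism.

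For the H-tree, keep the same legs with the same values of $\sigma$, and set $\ell_0:=4p_1p_2$. At the $j$-th bridge node let $\sigma=1$ for even $j$, and $\sigma=-\epsilon_j$ for odd $j$. By Lemmas \ref{dual} and \ref{bridge}, the only additional conditions are $\alpha(\epsilon_jj)+\beta(\epsilon_jj)\ge0$. They follow from $\xi\ge0$.
\end{proof}
\smallskip

A sign table constrains {\em every} triple. To encode a linear program in it, one must therefore assign harmless signs to all the unwanted triples without knowing a solution. Lemma \ref{tech}, at the end of the paper, does this.
\smallskip

\begin{proposition}\label{four}
For every $M\in\Z^{m\times d}$ there are a spider with four legs and an H-tree, both with $O(\langle M\rangle^3)$ nodes, whose obstruction cones are linearly isomorphic to ${\mathcal K}(M)$. Each of them is herdable if and only if $M\w\gg0$ is solvable.
\end{proposition}

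\begin{proof}
Apply Lemma \ref{table} to the table of Lemma \ref{tech}, and then use Lemma \ref{dual} and Gordan's theorem.
\end{proof}

\section{Herdability of pairs $(A,B)$ with ${\mathcal G}(A)$ a tree of depth three}\label{s5}

We now keep the depth fixed and let the degrees grow. A {\em branch} consists of a node of $\Ff_1$ and its descendants. The children of that node are split into classes, and class $k$ consists of $n_k$ nodes, each with $c_k\ge1$ children that are leaves. With a branch we associate the polynomials
$$Q(t):=\prod_k(t-c_k),\quad P(t):=Q(t)\Big(1-\sum_k\frac{n_k}{t-c_k}\Big).$$

\begin{lemma}\label{forms}
Consider a unit tree made of such branches, in each of which $P$ has simple integer roots. Introduce one real variable $u_\lambda$ for each integer $\lambda$ that is a root in some branch. Then the restrictions to $\Ff_2$ of the vectors in ${\rm Im}(\Rr(|A|,\e_1))$ are exactly the vectors that, for some $u$, take on class $k$ of each branch the value
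\begin{equation}\label{form}
\sum_{\lambda:\,P(\lambda)=0}\frac{Q_k(\lambda)}{P'(\lambda)}\,u_\lambda,
\qquad Q_k(t):=\frac{Q(t)}{t-c_k}.
\end{equation}
\end{lemma}

\begin{proof}
By the Neumann series, the image is spanned by the vectors $(zI-|A|)^{-1}\e_1$ for large $z$. Normalize them to have entry $1$ at the leader, and fix a branch. If $\xi$ is the entry at its top node, the equations at $\Ff_3$ and $\Ff_2$ give the entry $z\xi/(z^2-c_k)$ on class $k$. The equation at the top node then gives $z\xi=Q(z^2)/P(z^2)$. So, the entry on class $k$ is $Q_k(z^2)/P(z^2)$, which is \eqref{form} with $u_\lambda=1/(z^2-\lambda)$. These functions of $z$ are linearly independent, so the corresponding vectors $u$ span the whole space.
\end{proof}
\smallskip

We need only two kinds of branches.
\smallskip

{\em Wires.} Let $\lambda'=\lambda+4h$, with integers $h\ge1$ and $\lambda>2h$. Take
$$(c_1,c_2)=(\lambda-2h,\lambda+2h),\qquad(n_1,n_2)=(3h,h).$$
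Then $P(t)=(t-\lambda)(t-\lambda')$, and the two forms \eqref{form} are
\begin{equation}\label{wire}
\tfrac12(u_\lambda+u_{\lambda'}),\qquad\tfrac12(3u_{\lambda'}-u_\lambda).
\end{equation}

{\em Junctions.} For an integer $\theta>168$, take
\begin{align*}
(c_1,c_2,c_3)&=(\theta-168,\ \theta+112,\ \theta+504),\\
(n_1,n_2,n_3)&=(315,\ 80,\ 81).
\end{align*}
Then $P$ is the monic cubic with roots $\theta$, $\theta+252$ and $\theta+672$, as one checks from $P(c_k)=-n_kQ_k(c_k)$. If $u_1,u_2,u_3$ are the variables of these roots, in this order, the three forms \eqref{form} are
\begin{equation}\label{junction}
\begin{gathered}
\tfrac13(u_1+u_2+u_3),\qquad\tfrac12(-u_1+2u_2+u_3),\\
\tfrac19(-u_1-5u_2+15u_3).
\end{gathered}
\end{equation}
The first form has equal coefficients because $P'=3Q_1$. Up to an affine change of variable and a constant factor, $P$ is the familiar cubic $t(t-9)(t-24)$, whose roots and critical points are integers (see \cite{BM00} for such polynomials).
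\smallskip

\begin{definition}
A {\em gate system} is a finite system of inequalities $s\,(w_a+w_b-w_c)>0$, each with its own sign $s=\pm1$ and with $a=b$ allowed, such that some $\w^\circ\gg0$ makes all the left-hand sides zero. Its {\em size} is the number of unknowns plus the number of inequalities.
\end{definition}
\smallskip

\begin{lemma}\label{gates}
For every nonempty gate system of size $\nu$ there is a unit tree of depth three, with $O(\nu^3)$ nodes, that is herdable if and only if the system is solvable. Moreover, every $\x\gg0$ in ${\rm Im}(\Rr(A,B))$ yields a solution whose left-hand sides all lie between $11\min_v[\x]_v$ and $11\max_v[\x]_v$.
\end{lemma}

\begin{proof}
Set $\Lambda:=700\nu$, and give each unknown and each inequality its own number $\theta=\Lambda+700k$, $k\in[0,\nu-1]$. An unknown is identified with the variable $u_\theta$. An inequality owns four variables $u_1,u_2,u_3,u_4$, with indices $\theta$, $\theta+252$, $\theta+672$ and $\theta+4$. All indices are distinct multiples of $4$ in $[\Lambda,2\Lambda-1]$, so any two of them can be joined by a wire.

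For the inequality $s(w_a+w_b-w_c)>0$, attach to the leader one junction and four wires whose first forms are multiples of
\begin{equation}\label{five}
\begin{gathered}
-s(u_1+u_2+u_3),\quad s(w_a+u_1),\quad s(w_b+u_3),\\
s(u_2+u_4),\quad -s(u_4+w_c).
\end{gathered}
\end{equation}
On the first class of these five branches let $\sigma$ be $-s,s,s,s,-s$, respectively. Note that the five expressions add up to $s(w_a+w_b-w_c)$.

Extend $\w^\circ$ to a vector $u^\circ$ by setting, for each inequality,
$$(u_1^\circ,u_2^\circ,u_3^\circ,u_4^\circ):=(-w_a^\circ,\ w_c^\circ,\ -w_b^\circ,\ -w_c^\circ).$$
All first forms vanish at $u^\circ$, and no other form does. Indeed, the second form in \eqref{wire} equals $2u^\circ_{\lambda'}$, and the last two forms in \eqref{junction} equal $(3w_a^\circ+w_b^\circ)/2$ and $-(4w_a^\circ+20w_b^\circ)/9$. On each of these other classes, let $\sigma$ be the sign of its form at $u^\circ$. This sign does not depend on the choice of $\w^\circ$. Finally, let $\sigma=1$ on $\Ff_1\cup\Ff_3$. There are $O(\nu)$ branches, each with $O(\Lambda^2)$ nodes.

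Let $\x\gg0$ belong to ${\rm Im}(\Rr(A,B))$, and apply Lemma \ref{forms} to $S\x$. For the resulting $u$, the first expression in \eqref{five} is three times an entry of $\x$, and each of the other four is twice an entry of $\x$. Adding them gives a solution with the stated bounds.

Conversely, let $\w$ be a solution. For each inequality, choose $u_1,u_3,u_4,u_2$, in this order, so that the last four expressions in \eqref{five} equal $s(w_a+w_b-w_c)/5$. Then so does the first one. After adding a large multiple of $u^\circ$, every form \eqref{form} has the strict sign $\sigma$ of its class. Lemma \ref{forms} gives a vector of ${\rm Im}(\Rr(|A|,\e_1))$ with these signs on $\Ff_2$. The vector $\e_1+|A|^3\e_1$ is zero on $\Ff_2$ and positive elsewhere. By adding a large multiple of it and multiplying by $S$, we get a strictly positive vector of ${\rm Im}(\Rr(A,B))$.
\end{proof}
\smallskip

\begin{proposition}\label{depth}
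For every $M\in\Z^{m\times d}$ there is a unit tree of depth three, with $O(\langle M\rangle^3)$ nodes, that is herdable if and only if $M\w\gg0$ is solvable.
\end{proposition}

\begin{proof}
Introduce an extra unknown $w_0$. By expanding the entries of $M$ in binary, write
$$\textstyle\sum_{j=1}^d[M]_{ij}(w_j-w_0)=U_i-V_i,\qquad i\in[1,m],$$
where $U_i$ and $V_i$ are sums of $O(d\log\kappa)$ terms $2^kw_j$, with $2^k<\kappa$ and $j\in[0,d]$. By adding $w_0+w_0$ to both, we may assume that each has at least two terms. Then $M\w\gg0$ is solvable if and only if the system $U_i>V_i$, $i\in[1,m]$, is.

Each $U_i$ and each $V_i$ is computed by its own list of $O(d\log\kappa)$ assignments $w_c:=w_a+w_b$, which first form the terms by doubling and then add them. Every assignment introduces a new unknown, except that the last assignments for $U_i$ and $V_i$ share theirs. Replace each assignment with $w_c<w_a+w_b$ in the list for $U_i$, and with $w_c>w_a+w_b$ in the list for $V_i$.

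This is a gate system of size $O(\langle M\rangle)$. Indeed, $U_i=V_i$ at $w_0=\dots=w_d=1$, and exact evaluation at this point provides $\w^\circ$. In any solution, the $i$-th shared unknown is smaller than $U_i$ and larger than $V_i$. Conversely, suppose that $U_i>V_i$ for all $i$. Place each shared unknown strictly between the two values, and perform all other assignments with a small error in the required direction. This gives a solution, and Lemma \ref{gates} completes the proof.
\end{proof}

\section{Lower bounds for the herdability of trees with a single leader}\label{s6}

We refer to spiders with four legs, H-trees and unit trees of depth three as {\em the three classes}.
\smallskip

\begin{corollary}\label{pc}
For each of the three classes, feasibility over the reals of systems of linear inequalities with integer data reduces in logarithmic space to herdability. In each class, herdability is P-complete.
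\end{corollary}

\begin{proof}
Suppose that $G\w\le{\bf g}$ is infeasible. By Farkas' lemma and Cramer's rule \cite{Schrijver}, there is an integer vector $\om\ge0$ with $G^\top\om=0$, ${\bf g}^\top\om\le-1$ and ${\bf 1}^\top\om<2^k$, where $k$ is a fixed polynomial in the input length. So, $G\w\le{\bf g}$ is feasible if and only if the strict homogeneous system
$$t>0,\qquad 2^k(t\,{\bf g}-G\w)+t\,{\bf 1}\gg0$$
is. We apply Propositions \ref{four} and \ref{depth} to this system.

Both constructions run in logarithmic space. All leg lengths and degrees are polynomially bounded. Each element of the table in Lemma \ref{tech} is specified by a few indices into the input, and each value of $\chi$ requires only additions and comparisons of binary integers.

Feasibility of linear inequalities is P-hard under such reductions \cite{DLR79,GHR95}. Herdability is in P, since it amounts to the feasibility of $\Rr(A,B){\bf u}\ge{\bf 1}$ \cite{Kh79}.
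\end{proof}
\smallskip

\begin{remark}
For unit trees, both the depth-two condition of \cite{DPV21} and the condition of Proposition \ref{three} can be checked in nondeterministic logarithmic space (NL). By Corollary \ref{pc}, none of the three classes has such a characterization unless ${\rm NL}={\rm P}$. In this sense depth two, degree two and three legs are all best possible.
\end{remark}
\smallskip

The same thresholds appear without any complexity assumption. The {\em imbalance} of a herdable unit tree is
$$\rho:=\inf\left\{\frac{\max_v[\x]_v}{\min_v[\x]_v}:\ \x\in{\rm Im}(\Rr(A,B)),\ \x\gg0\right\}.$$
If all agents are brought from the origin above a positive threshold, one of them must reach at least $\rho$ times that threshold.
\smallskip

\begin{proposition}\label{imb}
A herdable unit tree of depth at most two has $\rho=1$, and a herdable spider with at most three legs has $\rho\le2(n-1)$. Each of the three classes includes arbitrarily large herdable trees with $\rho\ge2^{cn^{1/3}}$, where $c>0$ is an absolute constant.
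\end{proposition}

\begin{proof}
At depth at most two, normalize $(zI-|A|)^{-1}\e_1$ to be $1$ at the leader. Its entry is $z/(z^2-k)$ at a node of $\Ff_1$ with $k$ children, and $1/(z^2-k)$ at those children. The distinct functions in this list are linearly independent. So, ${\rm Im}(\Rr(|A|,\e_1))$ consists of all vectors that are constant on each set of nodes sharing a function. Herdability forces $\sigma$ to be constant on these sets, and then ${\bf 1}\in{\rm Im}(\Rr(A,B))$. The bound for three legs follows from Proposition \ref{three}.

For four legs and for H-trees, take ${\mathcal T}=\{0,1,2,4,\dots,2^h\}$ and $\chi(a,b,c)={\rm sign}(a+b-c)$, with the single exception $\chi(0,0,1)=1$ (compare the Fibonacci tables of \cite{CCI19}). The exception forces $\xi_1=0$, and doubling gives ${\mathcal K}(\chi)=\{0\}$. So, the two trees of Lemma \ref{table} are herdable, and $n=O(h^3)$.

Let $\y\in\Nn$ be obtained by setting $\alpha,\beta,\gamma$ equal to the first component of the label. Some entry of $S\y$ equals $2^h$. Its negative entries all come from the exception, and they equal $-1$. Every reachable $\x\gg0$ satisfies $\x^\top S\y=0$, and hence $\rho\ge2^h/n$.

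For depth three, let $h\ge2$, set $w_0':=w_0$, and consider
\begin{align*}
w_{j+1}-2w_j&>0,\qquad j\in[0,h-1],\\
2w_j'-w_{j+1}'&>0,\qquad j\in[0,h-2],\\
w_h-2w'_{h-1}&>0.
\end{align*}
This is a gate system, as $w_j=w_j'=2^j$ shows. It is solved by $w_0=0$ and $w_j=-w_j'=3^j$, $j\ge1$. Every solution satisfies $w_h-2w'_{h-1}\ge2^{h-1}(w_1-2w_0)$. So, the tree of Lemma \ref{gates} is herdable, with $n=O(h^3)$ and $\rho\ge2^{h-1}$.
\end{proof}

\section{Conclusions}\label{s7}

For trees with one leader and weights $\pm1$, herdability has a combinatorial characterization at depth at most two, on paths, and on spiders with at most three legs. One more layer, one more unit of degree or one more leg makes it as hard as linear programming, and allows the imbalance to grow like $2^{cn^{1/3}}$. We do not claim that the exponent $1/3$ is optimal. Proposition \ref{three} uses both the unit weights and the central position of the leader, and we leave open what happens when either assumption is dropped.

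\section*{Technical lemma}

\begin{lemma}\label{tech}
For every $M\in\Z^{m\times d}$ there is a sign table with $O(\langle M\rangle)$ elements whose cone ${\mathcal K}(\chi)$ is linearly isomorphic to ${\mathcal K}(M)$.
\end{lemma}

\begin{proof}
Set $L_0:=\kappa{\bf 1}$ and $L_i:=\kappa{\bf 1}+M\e_i$, $i\in[1,d]$. These vectors have entries in $[1,2\kappa-1]$, and
$${\mathcal K}(M)=\{\om\ge0:\ L_0^\top\om=L_1^\top\om=\dots=L_d^\top\om\}.$$
By expanding its entries in binary, write each $L_i$, $i\in[0,d]$, as an ordered sum of vectors $2^k\e_j$ with $2^k\le\kappa$. Let ${\mathcal P}$ consist of all vectors $2^k\e_j$ with $1\le 2^k\le\kappa$, and of all nonempty partial sums of these expansions. Then $|{\mathcal P}|=O(\langle M\rangle)$. Every member of ${\mathcal P}$ is entrywise at most some $L_i$. Every member other than $\e_1,\dots,\e_m$ is the sum of two members.

{\em The table.} Set $\Gamma:=4\kappa$ and $\tau(F):=\sum_{j=1}^m[F]_j\Gamma^j$. The elements of ${\mathcal T}$ are pairs $a=(t_a,F_a)\in\Z\times\Z^m$ of two kinds:
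\begin{itemize}
\item the {\em constants} $(t,0)$, where $t$ is zero, or a power of two in $[1,\Gamma^m]$, or $\tau(F)$ for some $F\in{\mathcal P}$;
\item the {\em loaded elements} $(\tau(F),F)$, $F\in{\mathcal P}$.
\end{itemize}
The distinguished element is $(0,0)$, and $|{\mathcal T}|=O(\langle M\rangle)$. We set $\chi(a,b,c):=0$ if $a+b=c$ in $\Z\times\Z^m$, or if
\begin{equation}\label{special}
a=(\tau(L_i),0),\quad b=(1,0),\quad c=(\tau(L_i),L_i)
\end{equation}
for some $i\in[0,d]$. For any other triple, with $\delta:=t_a+t_b-t_c$, we set
$$\chi(a,b,c):=\begin{cases}
{\rm sign}(\delta),&\text{if }\delta\ne0;\\
1,&\text{if }\delta=0\text{ and }c\text{ is a constant};\\
-1,&\text{if }\delta=0\text{ and }c\text{ is loaded}.
\end{cases}$$
We will show that the linear map $\om\mapsto\xi$ given by
\begin{equation}\label{iso}
\xi_a:=t_a\,r+F_a^\top\om,\qquad r:=L_0^\top\om,
\end{equation}
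is a bijection from ${\mathcal K}(M)$ onto ${\mathcal K}(\chi)$. It is injective, since $[\om]_j=\xi_{(\Gamma^j,\e_j)}-\xi_{(\Gamma^j,0)}$.

{\em The image lies in ${\mathcal K}(\chi)$.} Let $\om\in{\mathcal K}(M)$, so that $0\le F_a^\top\om\le r$ for all $a$. Clearly $\xi\ge0$, $\xi_0=0$, and all the prescribed equalities hold. For the other triples we examine
$$\Delta:=\xi_a+\xi_b-\xi_c=\delta r+(F_a+F_b-F_c)^\top\om .$$
\begin{itemize}
\item If $\delta\ge1$, then $\Delta\ge0$. If $\delta\le-2$, then $\Delta\le0$.
\item Let $\delta=-1$. If $a$ and $b$ were both loaded, $t_c$ would be odd and larger than $1$, which is impossible. So, at most one of them is loaded, and $\Delta\le0$.
\item If $\delta=0$ and $c$ is a constant, then $\Delta\ge0$.
\item Let $\delta=0$ and let $c$ be loaded. We claim that $F_a+F_b\le F_c$, which gives $\Delta\le0$. This is trivial if $a$ and $b$ are constants. Otherwise, in base $\Gamma$, the digits of one of $t_a,t_b$ are at most $2\kappa-1$, and those of the other are at most $2\kappa$. The addition $t_a+t_b=\tau(F_c)$ thus has no carries, and the claim follows by comparing digits.
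\end{itemize}

{\em The map is onto.} Let $\xi\in{\mathcal K}(\chi)$, and set $r:=\xi_{(1,0)}$. The equalities for $a+b=c$ give $\xi_{(t,0)}=tr$ for every constant. This follows by doubling when $t$ is a power of two, and then by induction over ${\mathcal P}$, since $\tau(\e_j)=\Gamma^j$ is a power of two.

Define $[\om]_j:=\xi_{(\Gamma^j,\e_j)}-\Gamma^jr$. The triple $\big((\Gamma^j,\e_j),(0,0),(\Gamma^j,0)\big)$ has $\chi=1$, so $\om\ge0$. A second induction over ${\mathcal P}$ gives $\xi_{(\tau(F),F)}=\tau(F)r+F^\top\om$ for all $F\in{\mathcal P}$. Finally, the triples \eqref{special} give $L_i^\top\om=r$ for all $i\in[0,d]$. Hence $\om\in{\mathcal K}(M)$, and \eqref{iso} holds.
\end{proof}

\end{document}
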